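# How Long Can Particle Filtering Stabilize a Partially Observed Linear Dynamical System?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that acts on the output of a particle filter works only while some particles stay near the latent state. We determine how long this lasts. Consider a linear system of any dimension, with an observation matrix of full column rank and noise with Gaussian tails. The bootstrap filter with $N$ particles first loses the state for a long stretch after $N^{\gamma+o(1)}$ steps. The exponent $\gamma$ is the value of a deterministic problem: the least cost of defeating a beam search. It always exceeds one, and it is finite for every unstable plant.

For invertible dynamics and stabilizing linear policies, it follows that $T^{1/\gamma+o(1)}$ particles match the average reward of exact inference over a horizon $T$. For a scalar plant with pole $a>1$ and an accurate sensor, we find $\gamma$ in closed form and show that any smaller power of $T$ makes the plant diverge exponentially. In that case $\gamma\to(a+1)/(a-1)$ as the sensor noise vanishes. The proofs rest on large deviation bounds for the particle cloud at speed $\log N$.

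## 1 Introduction

Control under noisy observations has two parts: estimating the latent state and acting on the estimate. When the noise is not Gaussian, the first part is often given to a particle filter.

Du et al. (2021) asked how many particles such a planner needs, in a partially observed linear dynamical system, to earn nearly the reward of exact inference. They analyzed the filter without resampling. Their bound is proportional to the inverse likelihood of the whole observation sequence. For an unstable plant it has a further factor exponential in the horizon. They left open the benefit of resampling and the true particle complexity.

Unstable plants are the ones that most need feedback, and they raise a difficulty of their own. Resampling corrects the particles only by choosing among simulated noises, so one step can correct them by only about $\sqrt{2\log N}$. Meanwhile the dynamics multiply the error. Small errors are repaired, while a large enough error is permanent. This leads to the question:

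<p align="center"><b>For how many steps do N particles keep an unstable plant under control?</b></p>

**Our Contribution.** We study the standard bootstrap filter.

- The time of the first long loss of track has an exact exponent $\gamma$, given by a variational problem (Theorem 3.4). It depends on neither the policy nor the shape of the noise away from its tails.
- We have $\gamma>1$, and planning matches exact inference on average for $N^{\gamma-o(1)}$ steps (Theorem 3.5). So a sublinear number of particles suffices, even for an unstable plant.
- Polynomially many particles are necessary for every observable unstable plant with no eigenvalue on the unit circle (Theorem 4.2).
- For scalar plants with an accurate sensor, the two bounds meet at an explicit exponent (Theorem 3.6).

The results are asymptotic in $N$ for a fixed system. All except Theorem 4.2 assume that every direction of the state is measured, however noisily.

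**Main Challenge and Analysis Overview.** Comparison with the exact filter cannot by itself give $\gamma$. Roughly once in $N$ steps the state leaves the region covered by the particles, and the approximation fails. The filter usually recovers, so we must analyze it while it is wrong.

We rescale space by $\sqrt{2\log N}$ and write particle counts as powers of $N$. The filter then becomes a beam search, which discards each hypothesis whose score is more than one unit behind the best.

Two features of this limit need care. First, a single improbable particle can take over the cloud, so the algorithm's own randomness enters the cost. Second, the limit is discontinuous: a family of particles exactly at the threshold may either die or recover, and a family of $N^\delta$ particles is superpolynomially unlikely to die by chance. We show that all threshold families that could recover lie in one half-space. An arbitrarily small change of the previous observation then removes them together (Lemma 3.11).

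**Organization.** Section 2 sets up the problem. Section 3 states the results and derives the exponent from five lemmas. Section 4 proves the lower bound on the number of particles. Section 5 lists open problems. The remaining proofs are in the Appendix.

### 1.1 Related Work

Time-uniform error bounds for particle filters are known under mixing or stability conditions (Del Moral and Guionnet, 2001; Del Moral and Gerber, 2026). Van Handel (2009) proves uniform time-average consistency for ergodic signals under a tightness condition. Douc et al. (2014) bound the asymptotic variance over time, with $N\to\infty$ taken first. Guarantees for decision making include Lim et al. (2023) and, under mixing, Tan and Xu (2026).

The closest negative result is by Caffarel et al. (2024). They show that diffusion Monte Carlo with a fixed population can diverge under transient dynamics even though its asymptotic variance stays bounded. We know of no earlier result that identifies the exponent of the failure time.

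Several ingredients come from elsewhere.

- The cancellation of the actions is the coupling used by Du et al. (2021).
- Without the threshold, our limit is the minimum-energy filter of Mortensen (1968). James and Baras (1988) obtain that filter as a small-noise limit.
- Cutoffs at one individual and logarithmic population scales appear in Brunet and Derrida (1997) and Durrett and Mayberry (2011).
- The passage from large deviations to exit times follows Freidlin and Wentzell (1984). Bobrovsky and Schuss (1982) studied loss of lock in a nonlinear filter as an exit problem.
- The likelihood argument for Theorem 3.5 is in the spirit of Clark et al. (1999).

The large deviations of Del Moral and Guionnet (1998) have speed $N$ and fixed observations, so they concern different events from ours.

## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm, $B_K$ for the closed ball of radius $K$ at the origin, and $\rho(A)$ for the spectral radius. Also $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Constants $K$ (large) and $k>0$ (small) never depend on $N$. "With high probability" means with probability tending to one as $N\to\infty$. Probability bounds are asserted for all sufficiently large $N$.

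**Problem Setup.** The state $x_t\in\mathbb R^d$ starts at a known $x_0$ and follows
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad o_t=Cx_t+\zeta_t .$$
The noises are independent, with densities $\mu$ for $\xi_t$ and $\eta$ for $\zeta_t$. A policy $g$ is applied to the estimate of the bootstrap filter (Gordon et al., 1993).

> **Algorithm 1: Bootstrap Particle Filtering for Sequential Planning**
>
> Set $X_0^i=x_0$ and $W_0^i=1/N$ for $i\le N$. For $t=0,1,\dots$:
>
> 1. Compute $\hat x_t=\sum_iW_t^iX_t^i$. Play $u_t=g(\hat x_t)$ and observe $o_{t+1}$.
> 2. Independently for each $i$, draw a parent $j$ with probability $W_t^j$ and a noise $\xi_t^i\sim\mu$. Set $X_{t+1}^i=AX_t^j+Bu_t+\xi_t^i$.
> 3. Set $W_{t+1}^i\propto\eta(o_{t+1}-CX_{t+1}^i)$.

The *ideal process* $(x_t^*,u_t^*)$ has the same noises $\xi_t,\zeta_t$ and applies $g$ to the exact posterior mean $\tilde x_t$.

Call time $t$ *locked* if $\min_i|X_t^i-x_t|\le1$. Let $\tau_M$ be the first $t$ such that none of $t,\dots,t+M-1$ is locked.

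Put
$$L=\sqrt{2\log N},\qquad e_t^i=\frac{X_t^i-x_t}{L},\qquad w_t=\frac{\xi_t}{L},\qquad v_t=\frac{\zeta_t}{L}.$$
Then
$$W_t^j\propto\eta\big(L(v_t-Ce_t^j)\big),\qquad e_{t+1}^i=Ae_t^j-w_t+\xi_t^i/L. \tag{1}$$
Thus the *cloud* $(e_t^i)_{i\le N}$ is a Markov chain that does not depend on the policy.

## 3 Main Results

### 3.1 Regularity Assumptions

**Assumption 3.1.** There are positive definite $Q,R$ with the following property. Put $I(z)=z^\top Q^{-1}z$ and $H(z)=z^\top R^{-1}z$. For every $\epsilon>0$ there is $K$ such that, for all $z$,
$$|\log\mu(z)+I(z)/2|\le\epsilon|z|^2+K,\qquad|\log\eta(z)+H(z)/2|\le\epsilon|z|^2+K.$$

This covers the sum of a nondegenerate Gaussian and any independent bounded noise. In particular, the noise may be multimodal.

**Assumption 3.2.** The matrix $C$ has full column rank.

Both assumptions hold throughout, except where stated otherwise.

### 3.2 Main Result for General Systems

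A *profile* is a lower semicontinuous function $f:\mathbb R^d\to[0,1]\cup\{\infty\}$ with minimum $0$ and compact support $S=\{f<\infty\}$. It describes a cloud with about $N^{1-f(x)}$ particles near $x$. We call $f(x)$ the *level* of $x$. The true state is at the origin.

**Definition 3.3.** Given a profile $f$ and vectors $v,w$, let
$$c=\min_y\,[f(y)+H(v-Cy)],\qquad \varphi(y)=f(y)+H(v-Cy)-c,$$
$$F(x)=\min_y\,[\varphi(y)+I(x-Ay+w)].$$
A *step* leads from $f$ to any profile that equals $F\wedge1$ on a compact set $S'\supseteq\{F<1\}$ and is infinite elsewhere. Its *cost* is
$$I(w)+H(v)+\sum_{x\in S'}(F(x)-1)_+ .$$
A *run* is a sequence of steps, and its cost is the sum of their costs. Step $t$ leads from $f_t$ to $f_{t+1}$ through $v_t,w_t,c_t,\varphi_t,F_{t+1}$. A run is *plain* if $S_{t+1}=\{F_{t+1}\le1\}$ at every step.

A plain run is a beam search of width one. The last term of the cost pays for isolated particles outside the beam.

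Let $\Sigma$ be the positive definite solution of the Riccati equation
$$\Sigma=A(\Sigma^{-1}+C^\top R^{-1}C)^{-1}A^\top+Q,$$
and put $q(x)=x^\top\Sigma^{-1}x$. The *resting profile* $f_*$ equals $q$ on $\{q\le1\}$ and is infinite elsewhere. Define
$$\gamma_M=\inf\{\text{cost of a run from }f_*\text{ with }0\notin S_t\text{ at }M\text{ consecutive times}\},\qquad\gamma=\sup_M\gamma_M .$$

If $\rho(A)>1$, also define
$$\bar\gamma=\inf_{z}\frac{\big(\sum_{j\ge0}s_j\big)^2}{\sum_{j\ge0}s_j^2},\qquad s_0=\sqrt{z_0^\top\Sigma z_0},\quad s_j=\sqrt{z_j^\top Qz_j}\quad(j\ge1).$$
The infimum is over summable sequences with $z_0\ne0$ and $z_j=A^\top z_{j+1}$. Such sequences exist in the unstable subspace of $A^\top$.

**Theorem 3.4.** *For every policy, the following hold.*

*(a) For every $b<\gamma$ there is $M$ such that $\tau_M>N^b$ with high probability.*

*(b) For every $b>\gamma$ and every $M$, we have $\tau_M\le N^b$ with high probability.*

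*(c) We have $\gamma>1$. If $\rho(A)>1$, then $\gamma\le\bar\gamma<\infty$.*

Brief losses of track occur well before time $N^\gamma$. The next theorem shows that they do not affect the average reward. As in Du et al. (2021), a reward $r_T$ is *$L_r$-Lipschitz* if it is so in the norm $\sum_{t=1}^T|x_t|+\sum_{t=0}^{T-1}|u_t|$.

**Theorem 3.5.** *Let $A$ be invertible, and let $g(x)=Gx$ with $\rho(A+BG)<1$. Let $0<b<\gamma$ and $T=\lfloor N^b\rfloor$. There is $k>0$ such that, with high probability, every $L_r$-Lipschitz reward satisfies*
$$\frac1T\big|r_T(x_{1:T},u_{0:T-1})-r_T(x^*_{1:T},u^*_{0:T-1})\big|\le L_rN^{-k}.$$

### 3.3 Main Result for Scalar Systems

Let $d=1$, let $A=a>1$, and let the observation be scalar. Put $r=R/(C^2Q)$. Then $s=\Sigma/Q$ is the positive root of $s=1+a^2sr/(s+r)$.

**Theorem 3.6.** *There is $r_0(a)>0$ such that, for $r\le r_0(a)$,*
$$\gamma=\frac{\big(\sqrt s+\frac1{a-1}\big)^2}{s+\frac1{a^2-1}}.$$
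*For such $r$, let $b>\gamma$ and $T=\lfloor N^b\rfloor$. Then under every policy, $\max_{t<T}|\hat x_t-x_t|\ge e^{kT}$ with high probability.*

**Corollary 3.7.** *In this setting, let $g(x)=Gx$ with $|a+BG|<1$, and let $T=\lfloor N^b\rfloor$. If $0<b<\gamma$, the gap in every 1-Lipschitz reward is $o(T)$. If $b>\gamma$, the gap in the reward $-\sum_t|x_t|$ is $e^{\Omega(T)}$. Both statements hold with high probability.*

*Proof.* The first statement is Theorem 3.5. For the second, note that $BG\ne0$ and
$$x_{t+1}-(a+BG)x_t-\xi_t=BG(\hat x_t-x_t).$$
So Theorem 3.6 makes $\max_{t\le T}|x_t|$ exponentially large. The ideal process obeys the same equation with an estimation error of bounded second moment. Hence $\mathbb E\sum_t|x_t^*|=O(T)$. ∎

The particle complexity of Algorithm 1 is therefore $T^{1/\gamma+o(1)}$ in this setting. As $r\to0$, the exponent $1/\gamma$ tends to $(a-1)/(a+1)$. A plant that doubles at every step thus needs about $T^{1/3}$ particles. As $r\to\infty$ we have $\bar\gamma\to1$, so the bound $\gamma>1$ cannot be improved uniformly over systems.

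### 3.4 Proof of Main Results

The distance between two profiles is the Hausdorff distance between their sets $\{(x,l):f(x)\le l\le1\}$. Profiles supported in $B_K$ form a compact space. The function $F$ depends continuously on $(f,v,w)$, locally uniformly in $x$. Hence a limit of runs is a run. The cost is lower semicontinuous, as one sees by restricting its sum to finite subsets of $S'$.

To give a cloud a profile, partition $\mathbb R^d$ into cubes of side $1/\log N$. Let $n_i$ be the number of particles in the cube of $e^i$. Put
$$f(e^i)=\frac{\log(\max_jn_j/n_i)}{\log N},$$
and put $f=\infty$ elsewhere. Distances from a cloud refer to this profile.

The following five lemmas are proved in Appendix B.

**Lemma 3.8 (Sampling).** *Fix $K,K'$ and $\epsilon>0$. Condition on a cloud in $B_K$ with profile $f$, and on $v,w\in B_K$. Uniformly in these, the new particles are i.i.d. with density $N^{-F(x)+o(1)(1+|x|^2)}$. Except with superpolynomially small probability:*

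- *every cube meeting $\{F\le1-\epsilon\}$ is occupied;*
- *if the new cloud lies in $B_{K'}$, each new particle $x$ has level within $\epsilon$ of $F(x)\wedge1$.*

**Lemma 3.9 (Localization).** *For all $K,b$ there is $K'$ such that, from any cloud with a particle in $B_K$, the next cloud lies in $B_{K'}$ with probability at least $1-N^{-b}$.*

*Consequently, for all $M,b$ there is $K$ such that, with high probability, all clouds up to time $(\tau_M\wedge N^b)+M-1$ lie in $B_K$.*

The next two lemmas are the large deviation bounds.

**Lemma 3.10 (The filter follows a cheap run).** *Fix $n,K$, $b\ge0$ and $\epsilon>0$. There is $k>0$ such that the following holds from any cloud in $B_K$, with probability at least $1-N^{-b-k}$. The profiles and the vectors $v_t,w_t$ over the next $n$ steps are within $\epsilon$ of those of a run of cost at most $b$.*

**Lemma 3.11 (Every run can be followed).** *Let $f_0,\dots,f_n$ be a run of cost $b<\infty$, and put $v_n=0$. There are compact sets $E_0=\emptyset$ and*
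$$E_t\subseteq\{x:F_t(x)=1,\ H(v_t-Cx)>c_t\},\qquad 1\le t\le n,$$
*with the following property. Let $\mathcal P_t$ be the set of profiles obtained from $f_t$ by adding points of $E_t$ at level one. For every $\epsilon>0$ there is $\delta>0$ such that, from any cloud within $\delta$ of $f_0$,*
$$\Pr[\text{the cloud is within }\epsilon\text{ of }\mathcal P_t\text{ at every }t\le n]\ge N^{-b-\epsilon}.$$

For a plain run, $\mathcal P_t=\{f_t\}$. The last lemma is deterministic.

**Lemma 3.12 (Recovery).** *There are $\theta>0$ and $\beta<1$ with the following properties.*

*(i) Suppose $I(w)+H(v)\le\theta^2$. If $S$ meets $B_\theta$, or if $c\le\theta^2$, then $F(0)\le\beta$.*

*(ii) Runs of cost zero for which $S_0$ meets $B_\theta$ converge to $f_*$, uniformly over such runs.*

*(iii) Suppose a run of finite cost extends to time $-\infty$ and has $0\in S_t$ for arbitrarily negative $t$. Then for all sufficiently negative $t$, the profile $f_t$ can be reached from $f_*$ in one step. The cost of this step tends to zero as $t\to-\infty$.*

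Combine Lemma 3.10, for $b=0$, with Lemma 3.12(ii). For all $K,\delta$ and every fixed $n\ge n(\delta)$, there is $k>0$ such that, from any locked cloud in $B_K$,
$$\Pr[\text{the cloud }n\text{ steps later is within }\delta\text{ of }f_*]\ge1-N^{-k}. \tag{2}$$

*Proof of Theorem 3.4(a).* We may assume $b>0$. Put $T=N^b$. Choose $M_0$ with $\gamma_{M_0}>b$, and an integer $M>1+(M_0+1)(1+b/\theta^2)$. Take $K$ from Lemma 3.9. For each fixed $n$, the following hold with high probability.

1. All clouds up to time $(\tau_M\wedge T)+M-1$ lie in $B_K$.
2. Suppose $t\le T+M$, the cloud lies in $B_K$ and meets $B_\theta$, and $I(w_t)+H(v_t)\le\theta^2$. Then time $t+1$ is locked.
3. From each $t\le T$ with the cloud in $B_K$, the next $n$ steps are within $1/n$ of a run of cost at most $b$.
4. $I(w_t)+H(v_t)\le\theta^2$ for all $t\le n$.

Item 2 follows from Lemmas 3.12(i) and 3.8, since the cube containing the origin is then occupied. Item 3 is Lemma 3.10 with a union bound. By a diagonal argument, all four items also hold with high probability for some $n=n_N\to\infty$.

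Suppose that for infinitely many $N$ some outcome satisfies items 1–4 and has $\tau_M\le T$. Time $0$ is locked, so items 2 and 4 give $\tau_M\ge n_N$. Shift $\tau_M$ to time zero and pass to a convergent subsequence. The limit is a run on the times $t\le M-1$, of cost at most $b$. It has $0\in S_t$ at least once in every $M$ consecutive negative times.

Consider a step $t\in[0,M-2]$ of the limit with cost less than $\theta^2$. It has $\operatorname{dist}(0,S_t)\ge\theta$, since otherwise item 2 would lock time $t+1$. At most $b/\theta^2$ steps have larger cost. By the choice of $M$, the limit misses the origin at $M_0$ consecutive times.

By Lemma 3.12(iii), we can replace its remote past by one step from $f_*$ at arbitrarily small cost. Hence $\gamma_{M_0}\le b$, a contradiction. ∎

*Proof of Theorem 3.4(b).* Choose $\epsilon>0$ with $\gamma+3\epsilon<b$. There are runs from $f_*$ of cost at most $\gamma+\epsilon$ that miss the origin for arbitrarily long. So one of them has $M$ consecutive times $t$ at which step $t$ costs at most $\theta^2$ and $0\notin S_t\cup S_{t+1}$.

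At these times Lemma 3.12(i) gives $c_t>\theta^2\ge H(v_t)$. Thus $0\notin E_t$, and $S_t\cup E_t$ is at positive distance from the origin.

Start from a locked cloud in $B_K$. Apply (2) and then Lemma 3.11. With probability at least $N^{-\gamma-3\epsilon}$, we see $M$ consecutive unlocked times within a fixed number $n'$ of steps.

Before $\tau_M$, locked times recur every $M$ steps. By Lemma 3.9, their clouds lie in $B_K$ with high probability. So $\tau_M>N^b$ requires at least $N^b/(n'+M)-1$ successive trials to fail. The probability of this tends to zero. ∎

Part (c) is proved in Lemma 4.1 and Appendix B.4. Theorems 3.5 and 3.6 are proved in Appendices B.5 and B.6.

## 4 Lower Bound

We first construct a run that outruns the beam. It shows that $\gamma\le\bar\gamma$.

**Lemma 4.1.** *Let $\rho(A)>1$ and $\epsilon>0$. There is a plain run from $f_*$, of cost at most $\bar\gamma+\epsilon$, with $\operatorname{dist}(0,S_t)\to\infty$.*

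*Proof.* The plain step with $v=w=0$ fixes $f_*$, by Lemma A.1. Given a path $h_0=0,h_1,\dots,h_n=h$, use $v_t=-Ch_t$ and $w_t=h_{t+1}-Ah_t$. The resulting plain run is $f_t=f_*(\cdot+h_t)$. Its cost is
$$\sum_{t<n}\big[H(Ch_t)+I(h_{t+1}-Ah_t)\big].$$
The minimum of this over paths ending at $h$ tends to $q(h)$ as $n\to\infty$ (Appendix A).

Take a sequence $(z_j)$ as in the definition of $\bar\gamma$, and take $\lambda>\sum s_j/\sum s_j^2$. Choose $h=-\lambda\Sigma z_0$. Then $\min_{S_n}\langle z_0,\cdot\rangle=\lambda s_0^2-s_0$. Continue plainly, with $v=0$ and $w_{n+j-1}=-\lambda Qz_j$ for $j\ge1$.

Each point of $S_{t+1}$ has the form $Ay-w_t+u$ with $y\in S_t$ and $I(u)\le1$. Since $A^\top z_{j+1}=z_j$, induction gives
$$\min_{x\in S_{n+j}}\langle z_j,x\rangle\ge\sum_{i\le j}(\lambda s_i^2-s_i).$$
The right side has a positive limit, while $z_j\to0$. So the supports escape to infinity. The total cost tends to $\lambda^2\sum s_j^2$ as $n\to\infty$. Optimizing $\lambda$ and $z$ finishes the proof. ∎

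The next theorem concerns permanent divergence. It does not need Assumption 3.2.

**Theorem 4.2.** *Let Assumption 3.1 hold and let $(A,C)$ be observable. Suppose $\rho(A)>1$ and $A$ has no eigenvalue of modulus one. There are $\Gamma<\infty$ and $k>0$ such that, for $b>\Gamma$, $T=\lfloor N^b\rfloor$ and every policy, with high probability*
$$\min_i|X_t^i-x_t|\ge e^{kt}\ \text{ for all }t\ge T/2,\qquad\max_{t<T}|\hat x_t-x_t|\ge e^{kT}.$$

*Proof.* **Escape is permanent.** Choose a norm $|\cdot|_u$ on the unstable component with $|Ax|_u\ge a'|x|_u$ for some $a'>1$. Fix $\lambda\in(1,a')$. Say that the cloud has *escaped* if $|e^i|_u\ge K_0$ for all $i$.

Suppose that, $j$ steps after an escape, every scaled process noise and particle noise has $|\cdot|_u\le(a'-\lambda)K_0\lambda^j/2$. By (1), if this holds for all $j$, then $\min_i|e^i|_u\ge K_0\lambda^j$ after $j$ steps. For large $K_0$, the condition holds for all $j$ with probability at least $1-1/N$.

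**Escape occurs in polynomial time.** Fix $t\ge d$. With probability $1-O(1/N)$, both of the following hold:

- all scaled noises at step $t-j$ have norm at most $Kj$, for every $j\ge1$;
- no particle of weight below $N^{-3}$ is chosen as a parent in the last $d$ steps.

The first condition bounds the stable components of all particles at times $t-d,\dots,t$ by a constant.

Suppose the cloud has not escaped at time $t$. Then one particle is bounded, and so are its last $d$ ancestors. At each of those $d$ times, some particle therefore has likelihood at least $N^{-K}$. Every chosen parent $e$ then has likelihood at least $N^{-K-3}$, so $|Ce|$ is bounded. By observability, the whole cloud at time $t$ lies in a fixed ball $B_{K_1}$.

From $B_{K_1}$, one large value of $w_t$ causes an escape with probability at least $N^{-\Gamma}$, for some constant $\Gamma\ge1$. By Markov's inequality, with high probability the cloud has escaped or lies in $B_{K_1}$ at half or more of the times up to $T/4$. So an escape occurs by time $T/4$ with high probability. This proves the first claim.

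**Distant particles do not cancel.** Given the past and $(x_t,o_t)$, the vectors $Y_i=\eta(o_t-CX_t^i)(X_t^i-x_t)$ are i.i.d. Take $N+1$ copies, and let $m$ be their largest norm.

Some sum of $N$ of them has norm at least $m/4$. Otherwise all copies would be within $m/2$ of the largest, and each such sum would have norm at least $Nm/2$. By exchangeability, $|\sum_{i\le N}Y_i|\ge\max_{i\le N}|Y_i|/4$ with conditional probability at least $1/(N+1)$. On that event,
$$|\hat x_t-x_t|\ge\frac1{4N}\min_i|X_t^i-x_t|.$$
Since $b>1$, this happens at some $t\in[T/2,T)$ with high probability. ∎

## 5 Conclusion

On the scale at which it fails, the bootstrap filter is a beam search. The least cost of defeating that search is the exponent of the time for which the filter tracks the state. Two questions remain open.

**General Observation Matrices.** Lemma 3.11 uses Assumption 3.2 to tilt the weights in an arbitrary direction. We have not identified the exponent when $(A,C)$ is merely observable.

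**The First Loss and the Final Loss.** Theorem 3.6 shows that permanent divergence also has exponent $\gamma$ for scalar plants with accurate sensors. In the setting of Theorem 4.2 with Assumption 3.2, we only place it between $\gamma$ and $\Gamma$. A gap could arise if the beam search has a second stable bounded regime.

# Appendix

## A Probability Tools

**Tails.** Assumption 3.1 gives, uniformly in $z$,
$$\mu(Lz)=N^{-I(z)+o(1)(1+|z|^2)},\qquad\eta(Lz)=N^{-H(z)+o(1)(1+|z|^2)}. \tag{3}$$
Both densities are bounded. For fixed $u_0>0$, a scaled noise has norm above $u\ge u_0$ with probability at most $N^{-ku^2}$. So for each $b$ there is $K$ such that all $N+2$ scaled noises of one step lie in $B_K$ with probability at least $1-N^{-b}$.

**Chernoff bounds.** A binomial variable $Z$ with mean $m$ satisfies $\Pr[Z\le m/2]\le e^{-m/8}$. It also satisfies $\Pr[Z\ge u]\le2^{-u}$ for $u\ge6m$.

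**Kalman recursion.** Define the step without threshold or normalization by
$$\mathcal KV(x)=\min_y\,[V(y)+H(v-Cy)+I(x-Ay+w)].$$
Completing squares shows that $\mathcal K$ maps $(x-m_t)^\top\Sigma_t^{-1}(x-m_t)$ to the same form at $t+1$, plus a nonnegative constant. Here
$$\Sigma_{t+1}=A(\Sigma_t^{-1}+C^\top R^{-1}C)^{-1}A^\top+Q,\qquad m_{t+1}=(A-J_tC)m_t+J_tv-w,$$
and $J_t=A\Sigma_tC^\top(C\Sigma_tC^\top+R)^{-1}$.

Suppose $(A,C)$ is observable and $Q,R\succ0$. Then the recursion started at $Q$ converges to $\Sigma$, and $\rho(A-J_\infty C)<1$ (Anderson and Moore, 1979, Chapter 4). Consequently, products of consecutive matrices $A-J_tC$ decay exponentially in their length.

**Lemma A.1.** *Let $V$ be continuous and coercive, with $V\wedge1=f\wedge1$. Let $\kappa\ge0$, and suppose $H(v-Cy)\ge c+\kappa$ whenever $f(y)\ge1$. Then*
$$F\wedge(1+\kappa)=(\mathcal KV-\min\mathcal KV)\wedge(1+\kappa).$$

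*Proof.* The functions $\varphi$ and $V+H(v-C\,\cdot)-c$ agree on $\{f<1\}$. Elsewhere both are at least $1+\kappa$. So both have minimum zero, which gives $\min\mathcal KV=c$. The claim follows because $I\ge0$. ∎

## B Deferred Proofs

### B.1 Particle Concentration

*Proof of Lemma 3.8.* By (1), the density of a new particle is
$$L^d\,\frac{\sum_j\eta(L(v-Ce^j))\,\mu(L(x-Ae^j+w))}{\sum_j\eta(L(v-Ce^j))}.$$
A bounded cloud occupies $N^{o(1)}$ cubes, and the cube of $e^j$ holds $N^{1-f(e^j)+o(1)}$ particles. Group each sum by cubes and apply (3). Each sum is within a factor $N^{o(1)}$ of its largest group. This gives the stated density.

The set $\{F\le1\}$ lies in a fixed ball. A cube containing a point $x$ of a fixed ball receives a binomial count with mean $N^{1-F(x)+o(1)}$. Let $\delta=\epsilon/3$. By the Chernoff bounds, except with superpolynomially small probability, all these counts are at most $N^{1-(F(x)\wedge1)+\delta}$. They are also at least $N^{1-F(x)-\delta}$ when $F(x)\le1-2\delta$.

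If the new cloud is bounded, its largest count is $N^{1-o(1)}$. Levels never exceed one. Both claims follow. ∎

*Proof of Lemma 3.9.* Bound all scaled noises by a constant, at a cost of $N^{-b-1}$ in probability. The given particle then has likelihood at least $N^{-K_1}$.

By (3) and Assumption 3.2, each particle outside a large ball $B_{K_2}$ has likelihood at most $N^{-K_1-b-3}$. With probability at least $1-N^{-b-1}$, none of these becomes a parent. The new cloud is then bounded, by (1).

For the second claim, every time $t\in[1,\tau_M+M-1]$ comes at most $M$ steps after a locked time. Apply the first claim at locked times, with $b+1$ in place of $b$. Use the noise bounds in between, and take a union bound. ∎

*Proof of Lemma 3.10.* Give infinite cost to any tuple $(f,v,w,f')$ that is not a step. We first prove a local bound. If the tuple has cost greater than $b'$, then for small $\delta$ and every cloud within $\delta$ of $f$,
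$$\Pr[(v_0,w_0,\text{next profile})\text{ is within }\delta\text{ of }(v,w,f')]\le N^{-b'}. \tag{4}$$

Write $o_\delta(1)$ for errors that vanish as $N\to\infty$ and then $\delta\to0$. The condition on $(v_0,w_0)$ has probability at most $N^{-H(v)-I(w)+o_\delta(1)}$. Under that condition, the function $F$ of the cloud differs from that of the tuple by $o_\delta(1)$ on bounded sets.

Suppose the tuple is not a step. For small $\delta$, the event then contradicts one of the two conclusions of Lemma 3.8. So it is superpolynomially unlikely.

Suppose it is a step. Take any finite set $Z\subseteq S'\cap\{F>1\}$. For small $\delta$, the event requires distinct particles near the points of $Z$. A union bound over their indices gives conditional probability at most $N^{-\sum_{z\in Z}(F(z)-1)+o_\delta(1)}$. A suitable $Z$ yields (4).

By the Markov property, (4) extends to $n$ steps, with the costs added. Except with probability $N^{-b-1}$, all scaled noises are bounded, so the trajectory lies in a fixed compact set.

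Within that set, consider the trajectories at distance at least $\epsilon$ from every run of cost at most $b$. They form a compact set. Each has cost greater than $b$, and so has a neighborhood of probability at most $N^{-b'}$ for some $b'>b$. A finite subcover finishes the proof. ∎

### B.2 Removing Families at the Threshold

*Proof of Lemma 3.11.* **The sets $E_t$.** For $t\ge1$, choose a zero $y^\circ_{t-1}$ of $\varphi_{t-1}$, and put $x_t^\circ=Ay_{t-1}^\circ-w_{t-1}$. Then $F_t(x_t^\circ)=0$, so $c_t\le H(v_t-Cx_t^\circ)$. Define
$$\nu_t=2C^\top R^{-1}(v_t-Cx_t^\circ),\qquad E_t=\{x:F_t(x)=1,\ \langle\nu_t,x-x_t^\circ\rangle\le0\}.$$
This set is compact and does not contain $x_t^\circ$. For $x\in E_t$, Assumption 3.2 gives
$$H(v_t-Cx)=H(v_t-Cx_t^\circ)-\langle\nu_t,x-x_t^\circ\rangle+H\big(C(x-x_t^\circ)\big)>c_t .$$

It suffices to prove the following one-step claim. For every $\epsilon>0$ there is $\delta>0$ such that a cloud within $\delta$ of $\mathcal P_t$ moves to within $\epsilon$ of $\mathcal P_{t+1}$ with probability at least $N^{-b_t-\epsilon}$. Here $b_t$ is the cost of step $t$. The lemma then follows by choosing the tolerances backward in time.

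Fix $t$, and abbreviate $F=F_{t+1}$, $\nu=\nu_{t+1}$, $w=w_t$ and $y^\circ=y_t^\circ$. Choose $\kappa>0$ with $H(v_t-Cx)\ge c_t+\kappa$ on $E_t$. The set $\mathcal P_t$ is compact. For $f\in\mathcal P_t$, put $\varphi^f=f+H(v_t-C\,\cdot)-c_t$. Then
$$\varphi^f\le\varphi_t,\qquad\varphi^f=\varphi_t\ \text{ on }\{\varphi^f<1+\kappa\}. \tag{5}$$

**The tilt.** Since $C^\top$ is onto, we can choose $\Delta$ with $-2C^\top R^{-1}\Delta=A^\top\nu$. Replacing $v_t$ by $v_t+\alpha\Delta$ adds $\alpha\langle\nu,Ay\rangle$ and a constant to $H(v_t-Cy)$.

Let $F^{\alpha,f}$ be the function $F$ computed from $(f,v_t+\alpha\Delta,w)$. By (5), uniformly in $f\in\mathcal P_t$,
$$F\wedge(1+\kappa)-O(\alpha)\le F^{\alpha,f}\le F+O(\alpha). \tag{6}$$
Evaluating the normalizing minimum at $y^\circ$ also gives
$$F^{\alpha,f}(x)\ge\min_y\big[\varphi^f(y)+\alpha\langle\nu,A(y-y^\circ)\rangle+I(x-Ay+w)\big]. \tag{7}$$

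Let $U$ be the open $\epsilon'$-neighborhood of $S_{t+1}\cup E_{t+1}$. We claim that, for all small $\alpha>0$,
$$F^{\alpha,f}>1\ \text{ outside }U,\quad\text{for every }f\in\mathcal P_t. \tag{8}$$

Suppose not. Then there are $\alpha_j\downarrow0$, profiles in $\mathcal P_t$, points $x_j\notin U$ and points $y_j$ for which the bracket in (7) is at most one. These points are bounded, so we may assume that they converge to $x\notin U$ and $y$. By (5), we may replace $\varphi^f(y_j)$ by $\varphi_t(y_j)$ for large $j$.

Since $x_j\notin S_{t+1}$, we have
$$\varphi_t(y_j)+I(x_j-Ay_j+w)\ge F(x_j)\ge1.$$
Therefore $\langle\nu,A(y_j-y^\circ)\rangle\le0$. In the limit,
$$\varphi_t(y)+I(x-Ay+w)\le1,\qquad\langle\nu,Ay-w-x_{t+1}^\circ\rangle\le0 .$$

If $x\ne Ay-w$, then $F<1$ on the open segment between these two points. This puts $x$ in the closed set $S_{t+1}$. If $x=Ay-w$, then $F(x)\le1$ and $\langle\nu,x-x^\circ_{t+1}\rangle\le0$, so $x\in S_{t+1}\cup E_{t+1}$. Both cases contradict $x\notin U$. This proves (8).

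**The event.** Choose, in this order, a small $\epsilon'$, a finite $\epsilon'$-net $Z$ of $S_{t+1}$, a small $\alpha$, and a small $\delta$. By compactness and coercivity, (8) holds with a positive margin. Half of that margin survives perturbations of size $\delta$.

Require the scaled noises to be within $\delta$ of $(v_t+\alpha\Delta,w)$. This has probability at least $N^{-H(v_t)-I(w)-\epsilon/3}$. Given these noises, Lemma 3.8 shows that all new particles fall in $U$ with probability $1-o(1)$. Conditionally on that, they remain i.i.d.

Split the particles into $|Z|$ nearly equal groups. Require the group of each $z\in Z$ to hit the open $\epsilon'$-ball around $z$. By (6), this has probability at least
$$N^{-\sum_{z\in Z}(F(z)-1)_+-\epsilon/3}.$$
Removing the exceptional event of Lemma 3.8 leaves total probability at least $N^{-b_t-\epsilon}$.

On the resulting event, the cloud lies in $U$ and comes within $2\epsilon'$ of every point of $S_{t+1}$. By (6) and Lemma 3.8, its levels are as close to $F\wedge1$ as we wish. So it is within $\epsilon$ of $\mathcal P_{t+1}$. ∎

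### B.3 Recovery

*Proof of Lemma 3.12.* The constants $K,K_1,\kappa$ below do not depend on $\theta$, which is chosen small at the end. Suppose $I(w)+H(v)\le\theta^2$.

A zero $y$ of $\varphi$ has $H(v-Cy)\le c$. By Assumption 3.2, $|y|^2=O(c+\theta^2)$. Using this $y$ in the definition of $F$ gives
$$F(x)\le K(|x|^2+c+\theta^2). \tag{9}$$
If instead $y\in S\cap B_\theta$, we get
$$0\le F(0)\le f(y)-c+K\theta^2. \tag{10}$$
Add $K$ times (10) to (9) at $x=0$. This yields
$$F(0)\le\tfrac K{K+1}f(y)+K\theta^2. \tag{11}$$
Part (i) follows from (9) and (11).

Now take a run in which $S_0$ meets $B_\theta$ and every step costs at most $\theta^2$. By (i), $0\in S_t$ for all $t\ge1$.

These supports are uniformly bounded. Indeed, $F_t\le1+\theta^2$ on $S_t$, and $c_{t-1}\le1+K\theta^2$ by (10). So each $x\in S_t$ has a point $y$ with $H(v_{t-1}-Cy)+I(x-Ay+w_{t-1})\le3$.

Iterating (11) and using (10) gives $c_t\le K_1\theta^2$ for all $t\ge t_0-1$. Here $t_0\ge2$ does not depend on the run. For $t\ge t_0$, inequality (9) shows that $f_t(y)\ge1$ implies $|y|^2\ge1/(2K)$. Hence there is $\kappa>0$ such that
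$$H(v_t-Cy)\ge c_t+\kappa\quad\text{whenever }f_t(y)\ge1 .$$
Decrease $\kappa$ so that also $H(Cy)\ge\kappa$ on $\{q\ge1\}$, and take $\theta^2<\kappa$.

Let $V_t$ be the normalized iterates of $\mathcal K$ started from $V_{t_0}=F_{t_0}$. By Lemma A.1 and induction, $F_t\wedge(1+\kappa)=V_t\wedge(1+\kappa)$ for $t\ge t_0$.

The function $F_{t_0}$ is a minimum, over $y\in S_{t_0-1}$, of the quadratics $I(\cdot-Ay+w_{t_0-1})$ plus constants. The operator $\mathcal K$ commutes with minima. So $V_t$ lies between the minimum and the maximum, over $y$, of the corresponding normalized Kalman quadratics.

By Appendix A, their common covariance tends to $\Sigma$, and their centers merge exponentially fast. Therefore, uniformly over such runs, as $t\to\infty$,
$$\sup_x\big|F_t(x)\wedge(1+\kappa)-q(x-m_t)\wedge(1+\kappa)\big|\to0 \tag{12}$$
for some $m_t$ with $|m_t|\le K\sup_{j<t}(|v_j|+|w_j|)$.

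For a run of cost zero, $m_t=0$ and $\{F_t<1\}\subseteq S_t\subseteq\{F_t\le1\}$. This proves (ii).

For (iii), take $t$ so negative that the steps before $t$ have total cost $\delta\le\theta^2$. Apply (12) from earlier and earlier times at which the support contains the origin. In the limit,
$$F_t\wedge(1+\kappa)=q(\cdot-m)\wedge(1+\kappa)\quad\text{for some }m\text{ with }|m|=O(\sqrt\delta).$$
By Lemma A.1, the step from $f_*$ with $v=0$ and $w=-m$ produces this same function up to level $1+\kappa$. Since $S_t\subseteq\{F_t\le1+\delta\}$, this step can lead to $f_t$, at cost at most $I(m)+\delta$. ∎

### B.4 The Exponent Exceeds One

Consider a run from $f_*$ of cost at most $1+\delta$. Put $\sigma_t=\sum_{j<t}c_j$. Let $V_0=q$ and $V_{t+1}=\mathcal KV_t$, without normalization. All added terms are nonnegative, so induction gives
$$V_t\wedge1=(f_t+\sigma_t)\wedge1. \tag{13}$$
Following the zero path shows that $V_t(0)\le1+\delta$.

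Let $t$ be the first time with $F_t(0)\ge1$. If there is no such time, the origin is never missed. Following the zero path up to time $t$ gives
$$F_t(0)+\sigma_t\le\sum_{j<t}[H(v_j)+I(w_j)]\le1+\delta .$$
Thus $\sigma_t\le\delta$, and the steps from $t$ onward cost at most $\delta$ in total.

By (13), $V_t=q(\cdot-m)+\sigma_t$ for some $m$ with $q(m)\le1+\delta$. Also $S_t\supseteq\{q(\cdot-m)<1-\delta\}$. So $S_t$ comes within $O(\delta)$ of the origin.

For small $\delta$, Lemma 3.12(i) now gives $0\in S_j$ for every $j>t$. The origin is missed at most once, and hence $\gamma\ge\gamma_2\ge1+\delta$. With Lemma 4.1, this proves Theorem 3.4(c). ∎

### B.5 Bound on the Reward Difference

*Proof of Theorem 3.5.* Let $D_t=(\hat x_t-x_t)-(\tilde x_t-x_t^*)$. Then
$$x_{t+1}-x_{t+1}^*=(A+BG)(x_t-x_t^*)+BGD_t,\qquad u_t-u_t^*=G(x_t-x_t^*+D_t).$$
So it suffices to show that $\sum_{t<T}|D_t|\le TN^{-k}$ with high probability. Neither estimation error depends on the actions. We may therefore set all actions to zero, and then $D_t=\hat x_t-\tilde x_t$.

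We use the following densities.

- $\hat\pi_t=\sum_jW_{t-1}^j\mu(\cdot-AX_{t-1}^j)$ is the density from which the particles at time $t$ are drawn.
- $\hat p_t(o)=\int\eta(o-Cx)\hat\pi_t(x)\,dx$ is the resulting prediction of $o_t$.
- $p_t$ is the true density of $o_t$ given $o_{1:t-1}$.
- $\bar\pi_{t+1}(x')=\int\mu(x'-Ax)\,\eta(o_t-Cx)\,\hat\pi_t(x)\,dx\,/\,\hat p_t(o_t)$ is the exact update of $\hat\pi_t$.

Put
$$h_t^2=\tfrac12\int\big(\sqrt{p_t}-\sqrt{\hat p_t}\big)^2,\qquad\Delta_t=\log\frac{\bar\pi_{t+1}(x_{t+1})}{\hat\pi_{t+1}(x_{t+1})}.$$

**A likelihood inequality.** The products of $e^{h_t^2}\sqrt{\hat p_t(o_t)/p_t(o_t)}$ form a nonnegative supermartingale.

Next, define
$$\hat\Lambda(x_{1:T+1})=\hat\pi_{T+1}(x_{T+1})\prod_{t=1}^T\frac{\mu(x_{t+1}-Ax_t)\,\eta(o_t-Cx_t)\,\hat\pi_t(x_t)}{\hat p_t(o_t)\,\bar\pi_{t+1}(x_{t+1})}.$$
Integrating out $x_1,x_2,\dots$ in turn shows that this is a probability density.

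Let $\Lambda$ be the true density of $x_{1:T+1}$ given $o_{1:T}$. Conditioning also on the particles does not change it. Since $\hat\pi_1$ is the true density of $x_1$,
$$\frac{\hat\Lambda}{\Lambda}(x_{1:T+1})=\prod_{t=1}^T\frac{p_t(o_t)}{\hat p_t(o_t)}\,e^{-\Delta_t}.$$
This ratio has mean one. Apply Markov's inequality to it and to the supermartingale. With probability at least $1-2/N$,
$$\sum_{t=1}^Th_t^2\le\tfrac32\log N+\tfrac12\sum_{t=1}^T\Delta_t. \tag{14}$$

**Bounding $\Delta_t$.** By Theorem 3.4(a) and Lemma 3.9, there are $M,K$ such that the following event has high probability: $\tau_M>T$, and all clouds and scaled noises up to time $T$ lie in $B_K$. On this event $\hat\pi_{t+1}(x_{t+1})\ge N^{-O(1)}$. Since $\bar\pi_{t+1}\le\sup\mu$, we get $\Delta_t\le O(\log N)$.

For a better bound at most times, write
$$\hat\pi_{t+1}(x_{t+1})=\frac{\frac1N\sum_j\eta(o_t-CX_t^j)\,\mu(x_{t+1}-AX_t^j)}{\frac1N\sum_j\eta(o_t-CX_t^j)}.$$
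Condition on the true trajectory, the observations and the earlier particles. Both averages then have bounded i.i.d. terms, and the ratio of their means is $\bar\pi_{t+1}(x_{t+1})$. By Hoeffding's inequality, with high probability both averages are within $N^{-1/3}$ of their means for all $t\le T$.

Call $t$ *typical* if the cloud is within $\delta$ of $f_*$ and $|v_t|,|w_t|\le\delta$. For small fixed $\delta$, (3) shows that both averages exceed $N^{-1/6}$ at typical times. There $\Delta_t=O(N^{-1/6})$.

On the event above, each $t\ge n(\delta)+M$ has a locked time between $n(\delta)$ and $n(\delta)+M$ steps before it. By (2), the expected number of atypical times on that event is $O(1+TN^{-k})$. By Markov's inequality and (14), after decreasing $k$, we have $\sum_{t\le T}h_t^2\le TN^{-k}$ with high probability.

**From densities to means.** The means of $\hat p_{t+1}$ and $p_{t+1}$ differ by $CAD_t$. By Cauchy–Schwarz,
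$$|CAD_t|\le2h_{t+1}\sqrt{Z_t},\qquad Z_t=\int|o-CAx_t|^2\big(p_{t+1}(o)+\hat p_{t+1}(o)\big)\,do .$$

The $\hat p$ part of $Z_t$ is $O(\log N)$ when the cloud lies in $B_K$. The $p$ part has bounded expectation. Indeed, the expected posterior variance of $x_t$ is at most the mean square error of the estimate $(C^\top C)^{-1}C^\top o_t$.

So $\sum_{t<T}Z_t=O(T\log N)$ with high probability. Since $CA$ is injective, a second use of Cauchy–Schwarz gives $\sum_{t<T}|D_t|\le TN^{-k/3}$. ∎

### B.6 The Scalar Exponent

*Proof of Theorem 3.6.* Rescale so that $C=Q=1$ and $R=r$. The stated formula equals $\bar\gamma$, as one sees from $z_j=a^{-j}$. It tends to $\gamma^\circ=(a+1)/(a-1)$ as $r\to0$. We first prove $\gamma\ge\bar\gamma$.

Take a run from $f_*$ of cost $b\le\bar\gamma$ that misses the origin at $M$ consecutive times. Shift time so that $0\in S_0$ and $0\notin S_1,\dots,S_M$. Put $\ell_t=\operatorname{dist}(0,S_t)$, and let $y_t$ be a zero of $\varphi_t$. In Steps 1–4, $o(1)$ denotes a quantity that is uniformly small when $r$ is small and $M$ is large.

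**Step 1: the approximate shape of the run.** We have $|v_t|\le\sqrt{br}=o(1)$ and $rc_t\le r+(\ell_t+|v_t|)^2$. Hence
$$\ell_t\le|y|\le\ell_t+o(1)\quad\text{whenever }\varphi_t(y)\le2. \tag{15}$$
The set $S_{t+1}$ contains the closed interval of radius one around $ay_t-w_t$. So for $0\le t<M$,
$$0<\ell_{t+1}\le a|y_t|+|w_t|-1. \tag{16}$$
Iterate (15) and (16) from time $t$ to time $M$. For $0\le t\le M/2$, this gives
$$a\ell_t\ge\frac a{a-1}-\sum_{j=0}^{M-t-1}a^{-j}|w_{t+j}|-o(1). \tag{17}$$

At $t=0$, it follows that $\sum_ja^{-j}|w_j|\ge a/(a-1)-o(1)$. Since $b\le\gamma^\circ+o(1)$, Cauchy–Schwarz bounds the same sum by $a/(a-1)+o(1)$.

This near equality forces $(|w_j|)_{0\le j<M}$ to be within $o(1)$, in Euclidean norm, of $((a+1)a^{-j-1})_j$. The full sequence has squared norm $\gamma^\circ$. So all other terms of the cost sum to $o(1)$. Substituting into (17), for $1\le t\le M/2$,
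$$\ell_t\ge\frac{1-a^{-t}}{a-1}-o(1)\ge\frac1{2a}. \tag{18}$$

**Step 2: $S_t$ lies on one side of the origin for $1\le t\le M/2$.** By Step 1, each $x\in S_t$ has $F_t(x)\le1+o(1)$. So there is $y$ with $\varphi_{t-1}(y)\le2$ and $|x-ay+w_{t-1}|\le1+o(1)$.

Either $\ell_{t-1}=0$, or $S_{t-1}$ is one-sided by induction. In both cases (15) gives $y=y_{t-1}+o(1)$. Thus $S_t$ lies within $o(1)$ of the interval of radius one around $ay_{t-1}-w_{t-1}$. That interval is contained in $S_t$. By (18), it is at distance at least $1/(2a)$ from the origin.

**Step 3: $|y_t|=\ell_t$ for $1\le t\le M/2$.** Suppose $f_t(y_t)<1$, and let $y'$ attain the minimum defining $F_t(y_t)$. Then $y_t$ is a local minimizer of
$$x\mapsto(x-ay'+w_{t-1})^2+(x-v_t)^2/r.$$
It follows that $|y_t-v_t|=r|y_t-ay'+w_{t-1}|<r$. This contradicts (18).

So $f_t(y_t)=1$, which is the largest possible level. Therefore $y_t$ is a nearest point of $S_t$ to $v_t$. By Step 2 and $|v_t|=o(1)$, it is also the nearest point to the origin.

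**Step 4: the profile at time 1.** We claim that for all $t\le1$,
$$f_t\wedge1=q(\cdot-m_t)\wedge1,$$
where $q(m_t)$ is at most the cost of the steps before $t$. This holds at the start of the run.

Suppose it holds at some $t\le0$. By Step 1, $q(m_t)+H(v_t)=o(1)$, so $c_t=o(1)$. Points with $f_t(y)\ge1$ have $|y|\ge1-o(1)$, and hence $H(v_t-y)>c_t$. Lemma A.1 gives the claim at $t+1$, with
$$q(m_{t+1})\le q(m_t)+H(v_t)+I(w_t).$$

Put $z=|m_1|/\sqrt s$, so that $\ell_1\le\sqrt s\,(z-1)$. Let $n=\lfloor M/2\rfloor$. Step 3 and (16) now give an inequality with no error term:
$$0<\sqrt s\,(z-1)+\sum_{j=1}^na^{-j}(|w_j|-1).$$
By Cauchy–Schwarz,
$$b\ge z^2+\sum_{j=1}^nw_j^2\ge\frac{\big(\sqrt s+\sum_{j=1}^na^{-j}\big)^2}{s+1/(a^2-1)}.$$
Fix a small $r$ and let $M\to\infty$. This proves $\gamma\ge\bar\gamma$, and so $\gamma=\bar\gamma$.

**Step 5: divergence.** Fix $\epsilon>0$. We show that every profile $f$ has a neighborhood with the following property. From it, the cloud escapes in the sense of Theorem 4.2, within a bounded number of steps, with probability at least $N^{-\gamma-\epsilon}$. Let $\ell$ be the distance from the origin to the support of $f$, and put $D=1/(2(a-1))$.

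*Case $\ell\le D$.* Follow the plain run with $v=w=0$. For small $r$,
$$\ell_{t+1}\le\big(a(\ell_t+\sqrt r)-1\big)_+\le(\ell_t-1/4)_+ .$$
So the supports reach the origin, and the run converges to $f_*$ by Lemma 3.12(ii). Apply Lemma 3.11 to a long segment of this run, and then to a long segment of the run of Lemma 4.1.

*Case $\ell>D$.* By symmetry, assume that the point $\ell$ belongs to the support. Take $v_0=r/D$. Every negative point then has $\varphi_0\ge4\ell v_0/r-1>1$, so it contributes nothing to the next plain support.

Use $w_j=-\frac23(a+1)a^{-j-1}$ for $j\ge0$, and $v_j=0$ for $j\ge1$. The plain run satisfies
$$a^{1-t}\min S_t\ge aD+\sum_{j<t}a^{-j}(|w_j|-1)\longrightarrow\frac a{6(a-1)}>0 .$$
Its cost is $\frac49\gamma^\circ+r/D^2$, which is less than $\gamma$ for small $r$. Lemma 3.11 applies again.

A cloud that has not escaped has a particle in $B_{K_0}$. By Lemma 3.9, its successor lies in a fixed ball with probability at least $1/2$. Finitely many of the neighborhoods above cover the profiles supported in that ball. So from any cloud, escape occurs within a bounded number of steps with probability at least $\frac12N^{-\gamma-\epsilon}$.

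Now let $T=\lfloor N^b\rfloor$ with $b>\gamma+\epsilon$. With high probability, an escape occurs by time $T/4$. Since $b>1$, the first and third parts of the proof of Theorem 4.2 give $\max_{t<T}|\hat x_t-x_t|\ge e^{kT}$ with high probability. ∎
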